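# WINNER-TAKE-ALL WITH FEATURE LEARNING: ENTROPY COLLAPSE IN NORMALIZED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The winner-take-all theorem for group relative policy optimization (GRPO) assumes one prompt and an independent logit for each solution mode. We extend its description of the limiting policy to networks that learn their features. Finitely many prompts share an arbitrary backbone, its output is normalized, and each mode has a trained output embedding. We require only that backbone updates do not increase the total loss. From every initialization, the population flow solves every prompt. The correct-mode distribution converges to the uniform distribution on a subset, and the incorrect-mode distribution becomes uniform. We also determine the leading constant of the error. For smooth gradient training with a nondegenerate Jacobian, almost every initialization leaves exactly one correct mode per prompt. The terminal entropy law derived for independent logits then holds unchanged. The proofs assume neither homogeneity of the backbone, a frozen kernel, nor that training succeeds.

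## 1 INTRODUCTION

Reinforcement learning with verifiable rewards pays all correct solutions equally, yet training tends to discard most of them. Anonymous (2026, Theorem 3.1) analyzes this effect in a mean-field model of GRPO (Shao et al., 2024). The error vanishes, the initially most likely correct modes share the remaining mass, and the conditional distribution of errors becomes uniform.

That theorem gives each mode an independent logit, and its authors caution that shared parameters may behave differently. In a network, one feature update moves all logits together. It can reverse the ranking of correct modes, and it can help one prompt at the expense of another. The scalar solution and the monotone entropies used in the original proof are then unavailable.

We show that the form of the limit survives. If the output embeddings are trained and the features are normalized, the backbone can influence which modes remain. It cannot change how mass is divided among them, or the leading-order rate at which errors disappear for a given surviving set.

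**Relation to prior work.** The closest result is that of Anonymous (2026), which builds on the flow of Rad et al. (2026). Concentration with independent logits is also studied by Sinha et al. (2026), Lochab et al. (2026), and d'Aliberti et al. (2026), and earlier for partial labels by Zombori et al. (2023). For shared parameters, Tomihari (2026) analyzes updates through the empirical kernel, and Hwang et al. (2026) treat majority-vote rewards with a frozen kernel. Huang et al. (2026) give a finite-horizon concentration statement under a separation of scales. Our result concerns the infinite-time limit while the features move.

Several tools come from the study of implicit bias. Logarithmic parameter growth appears in Soudry et al. (2018). Our first monotone functional is related to the smoothed margin of Lyu & Li (2020) and Ji & Telgarsky (2020), who assume a homogeneous network that already separates the data. To exclude ties we adapt the classical invariant-cone proof of the stable manifold theorem, the theorem behind the saddle avoidance of Lee et al. (2016).

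**Contributions.**

- **We classify the limit of every trajectory.** The result holds for any backbone with normalized output and any finite set of prompts (Section 3).
- **We show that ties are exceptional.** Under a Jacobian condition, a single correct mode wins from almost every initialization (Section 4).
- **We show that the terminal entropy exponent does not depend on the backbone** (Section 5).

## 2 Solution families and the network GRPO flow

Each prompt $x$ in a finite set has $K_x\ge1$ correct and $M_x\ge1$ incorrect modes. A shared backbone produces a feature $h_x\in\mathbb R^k$ with $|h_x|=1$. Mode $i$ has an embedding $v_{xi}$, which is a row of $V_x$. The policy is the softmax of
$$\theta_x=V_xh_x .$$

Let $p_x$ be the error probability, and let $y_x,z_x$ be the conditional distributions on correct and incorrect modes. We write $H_y,H_z$ for their Shannon entropies, $H_2(y)=-\log\sum_jy_j^2$, and $H_{\rm mode}$ for the entropy of the full policy. The log-odds of success and its logit gradient are
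$$F_x=\log\frac{1-p_x}{p_x},\qquad \xi_x=\nabla_{\theta_x}F_x=(y_x,-z_x).$$

The population policy gradient with respect to $\theta_x$ is $\kappa_x\xi_x$, where
$$\kappa_x=\eta_x[p_x(1-p_x)]^\beta .$$
Here $\eta_x>0$ combines the learning rate and the prompt weight. GRPO has $\beta=1/2$, and advantages without variance normalization give $\beta=1$. We allow any $\beta>0$. The corresponding loss is
$$\mathcal L=\sum_x\eta_x\,\ell(F_x),\qquad \ell(F)=\int_F^\infty(2\cosh(s/2))^{-2\beta}\,ds .$$

If the backbone has parameters $w\in\mathbb R^d$ and Jacobians $J_x=\partial h_x/\partial w$, training all parameters gives the gradient flow
$$\dot V_x=\kappa_x\xi_xh_x^\top,\qquad \dot w=\sum_x\kappa_xJ_x^\top V_x^\top\xi_x .\tag{2.1}$$
For a $C^2$ backbone this flow exists for all $t\ge0$, because its squared speed integrates to at most $\mathcal L(0)$. Our first theorem uses much less than (2.1).

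**Definition 2.1.** A locally absolutely continuous path $(V,h)$ on $[0,\infty)$ is *admissible* if $|h_x|=1$ and, for almost every $t$,
$$\dot V_x=\kappa_x\xi_xh_x^\top,\qquad \sum_x\kappa_x\,\xi_x^\top V_x\dot h_x\ge0 .\tag{2.2}$$

The inequality says that feature motion does not raise the total loss. Individual prompts may still be harmed. Under (2.1) the sum equals $|\dot w|^2$. It stays nonnegative under any backbone learning-rate schedule or positive semidefinite preconditioner. ReLU backbones are included, since backpropagated Jacobians obey the chain rule almost everywhere along absolutely continuous paths (Bolte & Pauwels, 2021).

With one prompt, constant $h$, and $\beta=1/2$, we have $\dot\theta=\kappa\xi$. This is the flow of Anonymous (2026).

## 3 Entropy collapse for an arbitrary backbone

**Theorem 3.1** (Entropy and limiting support). *Along every admissible path, the following hold for every prompt, whose index we omit.*

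*(a) Correct embeddings move apart and incorrect embeddings move together. For correct $i,j$ and incorrect $m,l$,*
$$\frac{d}{dt}|v_i-v_j|^2=2\kappa(y_i-y_j)\log\frac{y_i}{y_j}\ge0,\qquad \frac{d}{dt}|v_m-v_l|^2=-2\kappa(z_m-z_l)\log\frac{z_m}{z_l}\le0 .$$

*(b) There is a nonempty set $S$ of correct modes such that, as $t\to\infty$,*
$$p\to0,\qquad y\to y^*=\mathbf 1_S/|S|,\qquad z\to z^*=\mathbf 1/M .$$
*Hence $H_y$, $H_2(y)$, and $H_{\rm mode}$ tend to $\log|S|$, while $H_z\to\log M$.*

*(c) Put $\xi^*=(y^*,-z^*)$ and $a=|\xi^*|^2=1/|S|+1/M$. The feature $h(t)$ converges, and for some vector $b$,*
$$\theta(t)=\frac{\log t}{\beta a}\,\xi^*+b+o(1),\qquad p(t)\sim(\beta\eta a\,t)^{-1/\beta}.\tag{3.1}$$

**Proof sketch.** We build an internal time $\tau$ from the gap between the loss and its unknown limit. A monotone functional forces $dV/d\tau$ to be close to $V/\tau$ at most times. Each $dV_x/d\tau$ has rank one, with a sign pattern fixed by the verifier. This rules out unsolved prompts and identifies the direction of the logits. A second identity, which uses the normalization, controls the remainder. Appendices A and B give the full proof.

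Two features of the independent-logit theorem do not extend to networks: monotone entropy at all times, and victory of the initial leader. Take $h=(\cos w,\sin w)$ at $w=0$, correct embeddings $v_1=0$ and $v_2=(0,1)$, and one incorrect embedding equal to $0$. Under (2.1), $\theta_2-\theta_1$ is zero and has derivative $\kappa/2>0$. Just before this instant, mode 1 leads and $H_y$ increases. Just after it, mode 2 leads. These two starting points have different unique leaders and the same limit.

## 4 From limiting supports to a single winner

Modes with identical embeddings remain tied, so $|S_x|>1$ can occur. To show that it is exceptional, we specialize to (2.1) with a $C^2$ backbone. Define
$$\sigma(w)=\inf\Big\{\Big|\sum_xJ_x(w)^\top q_x\Big| : q_x\perp h_x(w),\ \sum_x|q_x|^2=1\Big\},$$
with $\inf\emptyset=\infty$. Call a trajectory *regular* if $\liminf_{t\to\infty}\sigma(w(t))^2\log t>0$.

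**Theorem 4.1** (One winner per prompt). *Consider (2.1) with a $C^2$ backbone.*

*(a) The initial points $(V,w)$ whose trajectory is regular and has $|S_x|\ge2$ for some $x$ form a Lebesgue null set.*

*(b) If $\sigma(w)\ge c(1+|w|)^{-r}$ for some $c,r>0$ and all $w$, every trajectory is regular. Almost every initialization then converges to a single correct mode on every prompt.*

*(c) On a regular trajectory with $|S_x|=1<K_x$, both correct-block entropies of prompt $x$ are eventually strictly decreasing.*

**Proof sketch.** The gap between tied modes is exponentially unstable unless feature motion compensates for it. Normalization gives the features a restoring force that grows with $\tau$, which prevents such compensation. Tied trajectories therefore lie on countably many Lipschitz graphs. Appendix C gives the full proof.

**Corollary 4.2.** *Let $f_x(\omega)$ be $C^2$ maps of at most polynomial growth, let the vectors $\phi_x$ be linearly independent, and fix $\epsilon_0>0$. Put $w=(U,\omega)$ and*
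$$g_x=(U\phi_x+f_x(\omega),\ \epsilon_0),\qquad h_x=g_x/|g_x| .$$
*Then almost every initialization converges to one correct mode per prompt.*

**Derivation.** Let $q_x\perp g_x$, and let $\bar q_x$ be $q_x$ without its last coordinate. Orthogonality gives $|\bar q_x|\ge\epsilon_0|q_x|/|g_x|$. The $U$-component of $\sum_xJ_x^\top q_x$ is $\sum_x\bar q_x\phi_x^\top/|g_x|$. Hence $\sigma\ge c\epsilon_0/\max_x|g_x|^2$, and Theorem 4.1(b) applies. □

For one prompt, $U$ can be a bias vector. In that setting the corollary covers every $C^2$ network of polynomial growth, at any depth and width, with a trained bias before the normalization.

## 5 Terminal accuracy–entropy relation

**Corollary 5.1.** *On any admissible path, a prompt with $|S|=1<K$ satisfies*
$$H_y\sim C_1\,p^{\alpha}|\log p|,\qquad H_2(y)\sim C_2\,p^\alpha,\qquad \alpha=\frac{M}{M+1},$$
*for some $C_1,C_2>0$.*

**Derivation.** Here $1/a=\alpha$. By (3.1), each losing correct mode has $y_j\sim c_jt^{-\alpha/\beta}\sim c_j'p^\alpha$ with $c_j'>0$. Summing over losers, $H_y\sim\sum_j y_j|\log y_j|$ and $H_2(y)\sim2\sum_jy_j$. □

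Anonymous (2026, Eq. 7.11) obtains the first formula from an explicit solution for independent logits. Feature learning and interference between prompts affect only its constant.

## 6 Discussion

For normalized networks, the limiting policies and terminal rates are those of the independent-logit model. The backbone affects the transient and the identity of the winner, which our theorems do not predict.

Like the original theorem, ours concern the unregularized population flow with a clean verifier. Each prompt has its own mode embeddings, so a vocabulary head shared across prompts is not covered. Features with bounded, nonconstant norm give a weaker conclusion (Remark A.5), and unbounded features are not treated. We have not shown that ties are exceptional on irregular trajectories.

# A INTERNAL TIME AND THE LOGIT DIRECTION

### A.1 Setup

Fix an admissible path. Positive constants $c,C$ may depend on it and may change between lines. Symbols without a prompt index are stacked over prompts, and norms are Euclidean or Frobenius.

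We use the following elementary fact twice.

**(F)** If $f\ge0$ is integrable on a half-line, there are times $s_l\uparrow\infty$ with $s_{l+1}-s_l\to0$ and $f(s_l)\to0$.

By (2.2), $-\dot{\mathcal L}\ge|\dot V|^2>0$. Thus $\mathcal L$ decreases strictly to some $\mathcal L_\infty\ge0$. Define
$$D=\mathcal L-\mathcal L_\infty,\quad \Phi=-\frac{\log D}{\beta},\quad \tau=\beta\int_0^tD,\quad \lambda_x=\frac{\kappa_x}{\beta D},\quad \zeta_x=\lambda_x\xi_x .$$
Then $\Phi\uparrow\infty$. With primes denoting $\tau$-derivatives,
$$V_x'=\zeta_xh_x^\top,\qquad \Phi'=|V'|^2+P,\qquad |V'|=|\zeta|\asymp|\lambda|,\qquad \lambda_x\asymp e^{\beta(\Phi-|F_x|)},\tag{A.1}$$
where $P=\sum_x\zeta_x^\top V_xh_x'\ge0$. Under (2.1), $P=|w'|^2$.

**Lemma A.1** (At most linear growth). *We have $\tau\to\infty$ as $t\to\infty$. Moreover, $\Phi$, $|V|$, and $\int_0^\tau|\lambda|^2$ are $O(\tau)$.*

*Proof.* Cauchy–Schwarz and (A.1) give
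$$|V(\tau)|\le|V(0)|+\sqrt{\tau(\Phi(\tau)-\Phi(0))}.\tag{A.2}$$
Also $|F_x|\le C(1+|V|)$. Hence there is $C_0$ such that $\Phi>C_0(1+\tau)$ implies $|F_x|\le\Phi/4$ for all $x$. In that region, $-\dot D\ge cD^{1/2}$ and $\Phi'\ge ce^{\beta\Phi}$.

If $\tau$ stayed bounded, the path would eventually remain in this region. The first inequality would then make $D$ vanish at finite $t$, which is impossible. So $\tau\to\infty$.

If the path were in the region at a sufficiently large $\tau$, the second inequality would keep it there and make $\Phi$ explode at finite $\tau$. Thus $\Phi=O(\tau)$. The other two bounds follow from (A.1) and (A.2). □

**Lemma A.2** (Approximate Euler identity). *For large $\tau$, we have $\Phi\asymp\tau$ and*
$$\langle V,V'\rangle=\Phi+O(1+|\lambda|^2).$$

*Proof.* Let $s_x=1$ if $F_x\ge0$, and $s_x=-1$ otherwise. By (A.1),
$$F_x=s_x\big(\Phi-\beta^{-1}\log\lambda_x+O(1)\big).$$
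The difference $\xi_x\cdot\theta_x-F_x=H_{z_x}-H_{y_x}$ is bounded. Therefore
$$\langle V,V'\rangle=\sum_x\lambda_x\,\xi_x\cdot\theta_x=\Phi\sum_xs_x\lambda_x+O(1+|\lambda|^2).$$
At times when $|\lambda|>\Phi$, this already gives the claimed identity.

At large times when $|\lambda|\le\Phi$, every $|F_x|$ is at least $\Phi/2$. Expanding the two tails of $\ell$ gives
$$\mathcal L_\infty+D=\ell(-\infty)\sum_{x:F_x<0}\eta_x+D\sum_xs_x\lambda_x\big(1+O(e^{-\Phi/2})\big).$$
The terms containing $D$ tend to zero, because $D\Phi\to0$. The first term on the right takes finitely many values, so it equals $\mathcal L_\infty$ at all sufficiently large such times. Cancelling it and dividing by $D$ yields
$$\sum_xs_x\lambda_x=1+O(\Phi e^{-\Phi/2}).\tag{A.3}$$
This proves the identity in the second case.

In both cases $|\lambda|\ge c$. Hence $\Phi'\ge c$, and Lemma A.1 gives $\Phi\asymp\tau$. □

### A.2 Vanishing error and limiting supports

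**Proposition A.3** (Every prompt is solved). *We have $\mathcal L_\infty=0$. For large $\tau$,*
$$F_x\ge\Phi-C,\qquad \sum_x\lambda_x=1+O(e^{-c\tau}).\tag{A.4}$$

*Proof.* The function $\Psi=\Phi/\tau-|V|^2/(2\tau^2)$ is bounded for $\tau\ge1$. Differentiation gives
$$\Psi'=\frac{P+|V'-V/\tau|^2}{\tau}+\frac{\langle V,V'\rangle-\Phi}{\tau^2}.$$
The last term is absolutely integrable, by Lemmas A.1 and A.2 and summation over dyadic intervals. Hence
$$\int_1^\infty|V'-V/\tau|^2\,\frac{d\tau}{\tau}<\infty .$$
Apply (F) in the variable $\log\tau$. We obtain times $\tau_l\uparrow\infty$ with $\tau_{l+1}/\tau_l\to1$ along which
$$V_x/\tau=\zeta_xh_x^\top+o(1),\qquad \theta_x/\tau=\zeta_x+o(1).\tag{A.5}$$

At these times $\lambda$ is bounded, so $|F_x|\ge\Phi-C\ge c\tau$. The correct coordinates of $\zeta_x$ are positive and the incorrect ones are negative, so (A.5) also gives $F_x\ge-o(\tau)$. Thus $F_x(\tau_l)\to+\infty$ for every $x$, and $\mathcal L_\infty=0$.

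Now $\eta_x\ell(F_x)\le D$ gives $F_x\ge\Phi-C$ at all large times. In particular $\lambda$ is bounded, and (A.3) applies with every $s_x=1$. □

**Proposition A.4** (Logit direction). *There are nonempty sets $S_x$ of correct modes with the following property. Define $\xi_x^*$ and $a_x$ as in Theorem 3.1, and put*
$$\mu=\Big(\sum_xa_x^{-1}\Big)^{-1},\quad \lambda_x^*=\frac{\mu}{a_x},\quad \zeta_x^*=\lambda_x^*\xi_x^*,\quad d_x=V_x^\top\xi_x^*,\quad n_x=\frac{d_x}{|d_x|}.$$
*Then*
$$\Phi/\tau\to\mu,\qquad |d_x|/\tau\to\mu,\qquad h_x-n_x\to0,\qquad \theta/\tau\to\zeta^* .$$

*Proof.* Take a subsequence of $(\tau_l)$ along which $(\lambda,y,z,\Phi/\tau)$ converges to $(\bar\lambda,\bar y,\bar z,\bar\mu)$. By (A.4) and (A.5),
$$F_x/\tau\to\bar\lambda_x\big(\max_j\bar y_{xj}+\min_m\bar z_{xm}\big)\ge\bar\mu>0 .$$
Thus $\bar\lambda_x>0$, and (A.1) gives $F_x=\Phi+O(1)$ along the subsequence.

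If $\bar y_{xj}>0$, logit $j$ stays within $O(1)$ of the largest correct logit. By (A.5), $\bar y_{xj}=\max_i\bar y_{xi}$. So $\bar y_x$ is uniform on some set $S_x$. Likewise, $\bar z_{xm}>0$ implies $\bar z_{xm}=\min_l\bar z_{xl}$. So $\bar z_x$ is uniform on all incorrect modes. It follows that $\bar\lambda_xa_x=\bar\mu$. Since $\sum_x\bar\lambda_x=1$, we get $\bar\mu=\mu$ and $\bar\lambda=\lambda^*$.

Along this subsequence, $V_xV_x^\top/\tau^2\to\zeta_x^*\zeta_x^{*\top}$. There are finitely many such limits, and they determine the sets $S_x$. Because $|(V/\tau)'|\le C/\tau$, the matrix $V/\tau$ changes by $o(1)$ on $[\tau_l,\tau_{l+1}]$. Hence all subsequences give the same sets, and the Gram matrices converge as $\tau\to\infty$. Monotonicity of $\Phi$ gives $\Phi/\tau\to\mu$.

Write
$$V_x=\xi_x^*d_x^\top/a_x+\Delta_x,\qquad \Delta_x^\top\xi_x^*=0 .\tag{A.6}$$
The Gram limit gives $|d_x|/\tau\to\mu$ and $\Delta_x=o(\tau)$. Therefore $\theta_x/\tau=(n_x\cdot h_x)\zeta_x^*+o(1)$, and
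$$F_x/\tau\le\mu\max(n_x\cdot h_x,0)+o(1).$$
Comparison with (A.4) forces $n_x\cdot h_x\to1$. □

*Remark* A.5 (Bounded features). Suppose only that $c\le|h_x|\le C$. Then $|V'|\asymp|\lambda|$ still holds. The proofs through Proposition A.3 are unchanged, except that $\theta_x/\tau=|h_x|^2\zeta_x+o(1)$ in (A.5). The identification of $\bar y,\bar z$ is also unchanged. Using $V_xV_x^\top/|V_x|^2$ as the Gram matrix again gives $\Delta_x=o(\tau)$. Hence $p_x\to0$ and $\theta_x/F_x\to\xi_x^*/a_x$. With a single winner and $K_x\ge2$, this gives $H_y=p^{M/(M+1)+o(1)}$.

# B THE ENERGY IDENTITY AND CONVERGENCE

Write $O_e$ for a term that is $O(e^{-c\tau})$ for some $c>0$. Define the nonnegative quantities
$$E_x=|d_x|-d_x\cdot h_x=\tfrac12|d_x|\,|h_x-n_x|^2,$$
$$A_x=\mathrm{KL}(y_x^*\|y_x),\qquad B_x=\mathrm{KL}(z_x^*\|z_x),\qquad R=\beta^{-1}\mathrm{KL}\Big(\lambda^*\,\Big\|\,\lambda\big/\textstyle\sum_x\lambda_x\Big).$$
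The last three are continuous functions of $\zeta$ near $\zeta^*$ and vanish at $\zeta^*$. In that neighborhood,
$$B_x+R\le C|\zeta-\zeta^*|^2 .\tag{B.1}$$

**Lemma B.1** (Energy identity). *For a suitable constant $C_*$, the function $W=\sum_x\lambda_x^*|d_x|-\Phi+C_*$ satisfies*
$$W=\sum_x\lambda_x^*(E_x+B_x-A_x)+R+O_e,\tag{B.2}$$
$$W'=-P-|\zeta-\zeta^*|^2-\mu\sum_x\frac{\lambda_xE_x}{|d_x|}+O_e .\tag{B.3}$$

*Proof.* Average the identity $F_x=\theta_{xj}-\log y_{xj}-\theta_{xm}+\log z_{xm}$ over $j\in S_x$ and incorrect $m$. This gives
$$F_x=d_x\cdot h_x+A_x-B_x+\log(|S_x|/M_x).\tag{B.4}$$
By (A.4),
$$\lambda_x=(\eta_x/\beta)\,e^{\beta(\Phi-F_x)}(1+O_e).\tag{B.5}$$
Taking logarithms and averaging with weights $\lambda^*$ gives $\Phi=\sum_x\lambda_x^*F_x-R+\text{const}+O_e$. Together with (B.4), this proves (B.2).

By Proposition A.4, $y_{xj}=O_e$ for $j\notin S_x$. Hence $\xi_x\cdot\xi_x^*=a_x+O_e$ and $\zeta\cdot\zeta^*=\mu+O_e$. Since $|\zeta^*|^2=\mu$,
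$$\Phi'=\mu+P+|\zeta-\zeta^*|^2+O_e .\tag{B.6}$$
Also $d_x'=(\zeta_x\cdot\xi_x^*)h_x$, so
$$\lambda_x^*|d_x|'=\mu\lambda_x(1-E_x/|d_x|)+O_e .$$
Summing over $x$ and subtracting (B.6) proves (B.3). □

**Proposition B.2** (Convergence of the remainder). *We have $W\to0$, $E_x\to0$, and $\zeta\to\zeta^*$. Each $\Delta_x$ is bounded. Both $h$ and $\theta-\tau\zeta^*$ converge.*

*Proof.* **The dissipation is integrable.** By (B.3), $W$ has a limit $W_\infty\in[-\infty,\infty)$. Suppose $W_\infty<0$. Then (B.2) keeps $\max_xA_x$ away from zero, so $|\zeta-\zeta^*|\ge c$. By (B.3), $W\le-c\tau$ eventually. This contradicts $W=o(\tau)$, which follows from Proposition A.4. Thus $W_\infty\ge0$, and the three nonpositive terms in (B.3) are integrable.

**The transverse part is bounded.** Fix $x$ and omit its index on rows and coordinates. Call $i,j$ a *pair* if both lie in $S_x$ or both are incorrect. For a pair,
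$$\tfrac12(|v_i-v_j|^2)'=(\zeta_i-\zeta_j)(\theta_i-\theta_j),\qquad \theta_i-\theta_j=\log(\zeta_i/\zeta_j).$$
The derivative is nonpositive for incorrect pairs. For pairs in $S_x$, it is $O(|\zeta-\zeta^*|^2)$ when $\zeta$ is near $\zeta^*$, and it is always $O(|v_i-v_j|)$. It is therefore at most
$$C|\zeta-\zeta^*|^2(1+|v_i-v_j|^2).$$
Grönwall's inequality bounds $v_i-v_j$.

A correct row outside $S_x$ has derivative $O_e$, so it converges. The sum of all rows is constant because $\xi_x\cdot\mathbf 1=0$. Pair differences, losing coordinates, and $\mathbf 1$ span the orthogonal complement of $\xi_x^*$. Hence $\Delta_x$ is bounded.

**The conditional distributions converge.** For a pair, put $g_{ij}=(v_i-v_j)\cdot n_x$. This function is Lipschitz for large $\tau$, and
$$|g_{ij}-(\theta_i-\theta_j)|^2\le C|h_x-n_x|^2\le CE_x/\tau\to0 .\tag{B.7}$$
Apply (F) to $|\zeta-\zeta^*|^2$. Then $g_{ij}\to0$ along times whose spacing tends to zero, and hence at all times. By (B.7), $\theta_i-\theta_j\to0$. Thus $y_x\to y_x^*$, $z_x\to z_x^*$, and $A_x,B_x\to0$.

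**The energy vanishes.** We now have $\sum_x\lambda_x^*E_x+R\to W_\infty$. In particular $R$ is bounded, so every $\lambda_x\ge c$. If $W_\infty>0$, then at each late time either $R$ or $\sum_x\lambda_x^*E_x$ exceeds $W_\infty/3$. In both cases the dissipation in (B.3) is at least $c/\tau$, which is not integrable. Hence $W_\infty=0$, $E_x\to0$, and $\lambda\to\lambda^*$.

**The offsets converge.** We have $|n_x'|\le C|h_x-n_x|/\tau=O(\tau^{-3/2})$. So $n_x$ and $h_x$ converge. By (B.6), $\Phi-\mu\tau$ converges. By (B.5) and (B.4), so does $\xi_x^*\cdot\theta_x-\mu\tau$. The pair differences, the losing logits, and $\mathbf 1\cdot\theta_x$ converge as well. These quantities determine $\theta_x-\tau\zeta_x^*$. □

*Proof of Theorem 3.1.* Part (a) follows from $\dot v_i=\kappa\xi_ih$ and $(v_i-v_j)\cdot h=\theta_i-\theta_j$. Part (b) follows from Propositions A.3 and B.2 and continuity of entropy.

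For (c), $dt/d\tau=e^{\beta\Phi}/\beta$ and $\Phi-\mu\tau$ converges. Integration gives $t\sim e^{\beta\Phi}/(\beta^2\mu)$. Thus $\mu\tau-\beta^{-1}\log t$ converges, and Proposition B.2 gives the logit expansion. Finally,
$$\eta_xp_x^\beta\sim\kappa_x=\beta D\lambda_x\sim\frac{1}{\beta a_xt}.\qquad\square$$

# C INSTABILITY OF TIES

Assume (2.1) with a $C^2$ backbone. Since $\mathcal L_\infty=0$, we may regard $\Phi=-\beta^{-1}\log\mathcal L$ as one fixed function of $\theta$, with $\nabla\Phi=\zeta$. Normalization gives $J_x^\top h_x=0$. The state $X=(V,w)$ therefore solves the autonomous $C^1$ system
$$V_x'=\zeta_xh_x^\top,\qquad w'=\sum_xJ_x^\top q_x,\tag{C.1}$$
where
$$q_x=V_x^\top\zeta_x-\rho_xh_x,\qquad \rho_x=\zeta_x\cdot\theta_x .$$
Since $q_x\perp h_x$, we have $P\ge\sigma^2|q|^2$. Since $\tau\asymp\log t$, regularity means $\liminf\tau\sigma^2>0$.

### C.1 Regular trajectories

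*Proof of Theorem 4.1(b).* Fix $0<\gamma<\min(1,1/r)$. We have $\mu\lambda_x/|d_x|\sim\lambda_x^*/\tau$. Thus (B.1)–(B.3) give, for large $\tau$,
$$W'\le-(1-\gamma)W/\tau+O_e .$$
It follows that $W\le C\tau^{\gamma-1}$. Integrating (B.3) then gives $\int_\tau^\infty|w'|^2\le C\tau^{\gamma-1}$. Cauchy–Schwarz on dyadic intervals yields $|w|=O(\tau^{\gamma/2})$. Hence $\tau\sigma^2\ge c\tau^{1-r\gamma}\to\infty$. The last assertion follows from part (a), proved below. □

**Lemma C.1** (The backbone settles). *On a regular trajectory, $w$ converges, $q\to0$, and $V_x(I-h_xh_x^\top)$ is bounded.*

*Proof.* Let $d_x^\perp=(I-h_xh_x^\top)d_x$. Then $|d_x^\perp|^2=E_x(|d_x|+d_x\cdot h_x)\asymp\tau E_x$. By (A.6) and boundedness of $\Delta_x$,
$$q_x=(\lambda_x^*+o(1))\,d_x^\perp+O(|\zeta-\zeta^*|).\tag{C.2}$$
Regularity gives $|q|^2\le C\tau P$, so $E_x\le C(P+|\zeta-\zeta^*|^2)$.

Now (B.1)–(B.3) imply $W'\le-cW+O_e$. Hence $W\le O_e$, and integrating (B.3) gives
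$$\int_\tau^\infty\Big(P+|\zeta-\zeta^*|^2+\sum_xE_x\Big)=O_e .$$
In particular, the path of $w$ has finite length.

By (B.7), $\int_\tau^\infty g_{ij}^2=O_e$ for every pair. Since $g_{ij}$ is Lipschitz, $g_{ij}=O_e$. Using (B.7) again,
$$A_x\le C\sum_{i,j\in S_x}(\theta_{xi}-\theta_{xj})^2+O_e\le CE_x/\tau+O_e .$$
Substitution in (B.2) gives $E_x=O_e$. Thus $d_x^\perp\to0$, and the remaining claims follow from (C.2) and (A.6). □

*Proof of Theorem 4.1(c).* By Lemma C.1,
$$\theta_x'=\zeta_x+V_x(I-h_xh_x^\top)J_xw'\to\zeta_x^* .$$
Let $j_\star$ be the winner. For each loser $j$, $(\log y_j)'\to-\lambda_x^*<0$. Summing over losers, we eventually have
$$H_y'=\sum_jy_j'\log(y_{j_\star}/y_j)<0,\qquad (|y|^2)'=2\sum_jy_j'(y_j-y_{j_\star})>0.\qquad\square$$

### C.2 Proof of Theorem 4.1(a)

Fix supports $(S_x)$, not all singletons. There are finitely many choices.

**The limiting Hessian.** Let $F_x^S$ be $F_x$ with the correct modes outside $S_x$ deleted. As $\tau\to\infty$,
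$$\Phi(\tau\zeta^*+b)-\mu\tau\ \to\ -\beta^{-1}\log\sum_x(\eta_x/\beta)\,e^{-\beta F_x^S(b)}$$
in $C^2$ on compact sets of $b$.

Let $\Pi_x$ be the orthogonal projection onto zero-sum vectors supported on $S_x$. Let $\Pi_x^-$ be the analogous projection for the incorrect modes. At the limiting offset of any trajectory with these supports, the limit function has Hessian
$$\Gamma=\bigoplus_x\lambda_x^*\Big(\frac{\Pi_x}{|S_x|}-\frac{\Pi_x^-}{M_x}\Big)-\beta\,\mathrm{Cov}_{x\sim\lambda^*}(\xi_x^*),$$
where each $\xi_x^*$ is padded with zeros on the other prompts. Put $\Pi=\bigoplus_x\Pi_x$, and let $\Lambda$ multiply block $x$ by $\lambda_x^*/|S_x|>0$. Since $\Pi_x\xi_x^*=0$,
$$\Pi\Gamma=\Lambda\Pi,\qquad \Gamma\preceq\Lambda\Pi .\tag{C.3}$$

**A countable decomposition.** For each integer $N\ge1$, we will choose a small $\varepsilon>0$ depending on $N$ and the supports. A *class* is specified by $N$, an integer $\tau_0\ge\varepsilon^{-2}$, a rational ball $\mathcal B$, and unit vectors $e_x$ from a countable dense set. It consists of the trajectories that satisfy, for all $\tau\ge\tau_0$:

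1. The quantities $|w|$, $|\zeta|$, $|\theta-\tau\zeta^*|$, and $|V_x(I-h_xh_x^\top)|$ are at most $N$, and $\rho_x\ge\tau/N$.
2. We have $|h_x-e_x|\le\varepsilon$ and $|q_x|\le\varepsilon$.
3. We have $\theta\in\tau\zeta^*+\mathcal B$, and $\|\nabla^2\Phi-\Gamma\|\le\varepsilon$ on that ball.

By Proposition B.2 and Lemma C.1, every regular trajectory with the given supports belongs to a class. There are countably many classes. Constants below may depend on $N$, but not on $\varepsilon$ or $\tau_0$.

**Comparing two trajectories.** Take $X,\tilde X$ in one class, and write $\delta$ for differences. Put
$$u_x=\Pi_x\,\delta V_x\,e_x,\qquad \mathcal N^2=|\delta X|^2+\tau|\delta h|^2 .$$
Since $\tau\ge\varepsilon^{-2}$, we have $|\delta h|\le\varepsilon\mathcal N$. Unit length gives
$$h_x\cdot\delta h_x=-\tilde h_x\cdot\delta h_x=\tfrac12|\delta h_x|^2 .\tag{C.4}$$

Write $\delta\theta_x=\delta V_xh_x+\tilde V_x\delta h_x$ and $\tilde V_x=\tilde\theta_x\tilde h_x^\top+\tilde V_x(I-\tilde h_x\tilde h_x^\top)$. Condition 1 and (C.4) yield
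$$|\delta\theta|\le|\delta V|+C|\delta h|+C\tau|\delta h|^2 .$$
Also $|\delta\theta|\le2N$. Using the first bound when $\tau|\delta h|^2\le1$ and the second otherwise, we obtain $|\delta\theta|\le C\mathcal N$.

The matrix $\Pi_x\tilde V_x$ is bounded, since $\Pi\zeta^*=0$. Conditions 2 and 3 therefore give
$$\Pi\,\delta\theta=u+O(\varepsilon\mathcal N),\qquad \delta\zeta=\Gamma\,\delta\theta+O(\varepsilon\mathcal N).\tag{C.5}$$
From (C.1),
$$u_x'=(h_x\cdot e_x)\,\Pi_x\delta\zeta_x+(\delta h_x\cdot e_x)\,\Pi_x\tilde\zeta_x .$$
By (C.3) and (C.5),
$$u'=\Lambda u+O(\varepsilon\mathcal N).\tag{C.6}$$

Next we differentiate the full distance. The embeddings contribute
$$\tfrac12(|\delta V|^2)'=\sum_x\big(\delta\zeta_x^\top\delta V_xh_x+\tilde\zeta_x^\top\delta V_x\delta h_x\big).$$
By Taylor's theorem on $\{|w|\le N\}$, both $J_x(w)\delta w$ and $J_x(\tilde w)\delta w$ equal $\delta h_x+O(|\delta w|^2)$. Condition 2 then gives
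$$\tfrac12(|\delta w|^2)'=\sum_x\delta q_x\cdot\delta h_x+O(\varepsilon|\delta w|^2).$$
By (C.4),
$$\delta q_x\cdot\delta h_x=\zeta_x^\top\delta V_x\delta h_x+\delta\zeta_x^\top\tilde V_x\delta h_x-\tfrac12(\rho_x+\tilde\rho_x)|\delta h_x|^2 .$$
When we add the two contributions, the terms containing $\delta\zeta$ combine to $\delta\zeta\cdot\delta\theta$. The terms containing $\delta V_x\delta h_x$ are $O(\varepsilon\mathcal N^2)$. Thus (C.3) and (C.5) imply
$$\tfrac12(|\delta X|^2)'\le u\cdot\Lambda u-\frac{\tau}{N}|\delta h|^2+C\varepsilon\mathcal N^2 .\tag{C.7}$$

**The invariant cone.** Let $Q=2|u|^2-|\delta X|^2$. Since $|u|\le|\delta X|$, we have $Q\le|u|^2$. By (C.6) and (C.7),
$$\tfrac12Q'\ge u\cdot\Lambda u+\frac{\tau}{N}|\delta h|^2-C\varepsilon\mathcal N^2 .$$
When $Q\ge0$, we have $\mathcal N^2\le2|u|^2+\tau|\delta h|^2$. For sufficiently small $\varepsilon$, it follows that $Q'\ge c|u|^2\ge cQ$ whenever $Q\ge0$.

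If $Q(\tau_0)>0$, then $|u|$ grows exponentially. This is impossible, because $\Pi_xV_x$ and $\Pi_x\tilde V_x$ are bounded. Hence any two members of the class satisfy, at time $\tau_0$,
$$|u|^2\le|\delta X|^2-|u|^2 .$$

Here $|u|$ is the length of the orthogonal projection of $\delta X$ onto a fixed subspace of dimension $\sum_x(|S_x|-1)\ge1$. The states of the class at time $\tau_0$ therefore lie on a Lipschitz graph over the orthogonal complement, which is a null set. The time-$\tau_0$ map of (C.1) is a $C^1$ diffeomorphism onto its image, so the corresponding initial points also form a null set. Taking the countable union over classes completes the proof. □
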